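# Ranking Noisy Filters: Near-Optimal Screening with Any Number of Filters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We want to keep the items that satisfy all of $k$ filters, each of which can be checked only by asking error-prone workers. The linear program known for this problem has size exponential in $k$, and its authors asked whether compact near-optimal strategies exist. We show that they do when the filters are independent, the error rates are known, and workers beat guessing by a fixed margin. We impose no hard cap on the number of questions.

We measure a strategy by its risk, the expected cost plus penalties for mistakes. The better of an explicit rank rule and outright rejection exceeds the optimal risk by an additive term that is only logarithmic in that optimum. The term is constant when the penalty for false rejection is large enough. The constants depend on the margin alone, and not on $k$ or the selectivities. For equally priced questions we obtain a polynomial-time approximation scheme for the risk, and we prove that no fully polynomial scheme exists unless P = NP.

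## 1. INTRODUCTION

Selection queries usually have several conditions. A literature review, for example, may want the papers that report a trial, study older adults and measure mobility. If workers judge these conditions, any answer can be wrong and any question can be repeated. Which condition should we ask about next? When should we return to one that we left? Do mild doubts about many conditions justify rejection?

Two special cases are well understood. With perfect workers, one sorts the filters by price divided by rejection probability [8, 15]. With one noisy filter, the CrowdScreen algorithm of Parameswaran et al. [18] finds an optimal strategy. For $k$ noisy filters, that paper gives a linear program on a $2k$-dimensional grid and leaves open whether a smaller near-optimal strategy can be found [18, Section 6].

Sequential statistics offers procedures that become optimal as the error tends to zero on a fixed instance [2, 10]. A query optimizer needs a guarantee at the requested error level, and the guarantee must survive having $2^k$ hypotheses. We give such a guarantee. Our rule stores two numbers per filter, and we compare it with all adaptive strategies, including those that pool weak evidence across filters.

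Our contributions, all for independent filters and a fixed margin, are as follows:

- We give a rank rule and a formula for the optimal risk $\rho^*$ (Section 3). Allowing for outright rejection, both are accurate to within $O(\log(2+\rho^*))$, and to within $O(1)$ for large false-rejection penalties.
- We prove the lower bounds behind this guarantee (Section 4).
- For unit prices and any error bound $\tau$, we find in polynomial time a strategy that meets the bound and asks $O(\log(2+k+\log(1/\tau)))$ more questions than the best one, on average. We also give an approximation scheme for the risk (Section 5).
- We show that computing $\rho^*$ is strongly NP-hard, and we rule out a fully polynomial scheme unless P = NP (Section 6).

## 2. PRELIMINARIES

### 2.1 Formal Definitions

An item has independent bits $V_1,\dots,V_k$, where $V_i=1$ means that it satisfies filter $i$. The selectivity is $s_i=\Pr[V_i=1]\in(0,1)$. The item is *good* if all bits are 1, which has probability $S=\prod_i s_i$. Otherwise it is *bad*.

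A question on filter $i$ has price $c_i\in(0,1]$. It returns YES with probability $e_{i0}>0$ if $V_i=0$, and NO with probability $e_{i1}>0$ if $V_i=1$. Answers are independent given the bits. We assume a **margin** $\gamma>0$:
$$1-e_{i0}-e_{i1}\ge\gamma\qquad\text{for all }i.$$
Put $w=2/\gamma^2$. The letter $K$ denotes a sufficiently large constant that depends only on $\gamma$ and may change between occurrences.

A *strategy* asks questions adaptively, possibly at random, and outputs Pass or Fail.

### 2.2 Metrics and Problems

Let $C$ be the expected total price. Let $E_-=\Pr[\text{Fail, good}]$ and $E_+=\Pr[\text{Pass, bad}]$.

**PROBLEM 1 (RISK).** *Given penalties $\alpha,\beta>0$, minimize $\rho=C+\alpha E_-+\beta E_+$. Call the infimum $\rho^*$.*

**PROBLEM 2 (ERROR BOUND).** *Given $\tau\in(0,1)$, minimize $C$ subject to $E_-+E_+\le\tau$. Call the infimum $\mathrm{OPT}(\tau)$.*

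Problem 2 is the multiple-filter version of the core problem of [18], without its cap on questions per item. We return to the cap in Section 5.

### 2.3 Evidence

Give each filter an infinite tape of answers. After $n$ answers from tape $i$, let $p_i(n)$ be the posterior probability that $V_i=1$. Put $q_i(n)=1-p_i(n)$, and let $o_i(n)=q_i(n)/p_i(n)$ be the *odds* of a violation. Given $V_i$, the process $W_i(n)=\ln(o_i(n)/o_i(0))$ is a random walk. Its step $z$ is positive for NO and negative for YES.

Write $\Pr_0$ and $\mathbb E_0$ for conditioning on $V_i=0$, and define
$$R_i=\sup_{n\ge0}e^{-W_i(n)},\qquad L_i=\mathbb E_0\Big(1-\sup_{n\ge1}e^{-W_i(n)}\Big)^+,\qquad a_i=\frac{c_i}{L_i},\qquad b_i=\frac{c_i}{\mathbb E_0z}.$$
We often use Ville's inequality: a nonnegative supermartingale started at 1 reaches $t$ with probability at most $1/t$.

**LEMMA 2.1 (BASIC BOUNDS).** *We have $c_i\le a_i\le wc_i$, $b_i\le wc_i$ and $b_iz\le w$. Also $\Pr_0[R_i\ge t]\le1/t$ and $\Pr_0[R_i=1]\ge\gamma$.*

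PROOF. Drop the index. Under $\Pr_0$ the process $e^{-W}$ is a martingale, which gives the tail bound. After an initial NO, the walk stays positive with probability at least $1-e_1/(1-e_0)$. Hence $\Pr_0[R=1]\ge1-e_0-e_1$.

Pinsker's inequality gives $\mathbb E_0z\ge2\gamma^2$. Since $e_0\ln e_0\ge e_0-1$, we also have $\mathbb E_0z\ge(1-e_0)(z_{\rm NO}-1)$. Thus $b\le wc/4$ and $bz\le b+1/\gamma\le w$.

The standard comparison of Hellinger and total variation distance gives $h:=\mathbb E_0e^{-z/2}\le1-\gamma^2/2$. With $R'=\sup_{n\ge1}e^{-W(n)}$, we have $\mathbb E_0\sqrt{R'}=h\,\mathbb E_0\sqrt R<\infty$. Therefore
$$1\ge L\ge\mathbb E_0(1-\sqrt{R'})^+=\mathbb E_0\sqrt R-\mathbb E_0\sqrt{R'}\ge1-h.\qquad\square$$

A *transcript* records what a strategy has seen, including $N_i$ answers on filter $i$. We write $p_i,q_i,o_i$ for the current values. Given the transcript, the filters remain independent, and unread answers are fresh given the bits. Define
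$$x_i=\ln(s_i/p_i),\qquad x(F)=\sum_{i\in F}x_i,\qquad x=\sum_ix_i.$$
For each set $F$, the quantity $e^{-x(F)}$ is a posterior probability divided by its prior. It is therefore a bounded martingale of mean 1.

### 2.4 The Payment Principle

Let $Y_i(n)=\sup_{m\ge n}a_i/o_i(m)$. Almost surely, this is finite exactly when $V_i=0$. The *payment* of filter $i$ is
$$P_i=Y_i(0)-Y_i(N_i)\ \text{ if }V_i=0,\qquad P_i=0\ \text{ otherwise.}$$
Let $d_i\ge0$ be the Kullback–Leibler divergence of the posterior of $V_i$ from its prior.

**LEMMA 2.2 (PAYMENT PRINCIPLE).** *For every strategy of finite cost,*
$$c_i\mathbb E[N_i;V_i=1]=\mathbb EP_i,\qquad c_i\mathbb E[N_i;V_i=0]=b_i\mathbb E[W_i(N_i);V_i=0]=b_i\mathbb E[x_i+d_i].$$

PROOF. Suppose the strategy is about to read answer $n+1$ of tape $i$. If $V_i=0$, the payment grows by $(a_i/o_i(n)-Y_i(n+1))^+$. Its conditional expected growth is thus $q_i(a_i/o_i)L_i=c_ip_i$. Summing over questions proves the first identity. The second is Wald's identity. The third follows from the algebraic identity $q_iW_i=x_i+d_i$. □

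## 3. THE RANK STRATEGY

Failing at once has risk $A=\alpha S$. Put $T=\max(0,\ln A)$, and define the *rank* of filter $i$ as
$$r_i=f_i+\frac{a_i}{o_i},\qquad\text{where}\quad f_i=b_i\Big(T+\ln\frac1{1-s_i}\Big).$$
The term $a_i/o_i$ prices the search for a violation. The constant $f_i$ prices its confirmation. The strategy **rank** repeats these steps:

1. If $\alpha\prod_ip_i\le1$, output Fail.
2. Otherwise, if every $r_i\ge\beta$, output Pass.
3. Otherwise, ask about a filter of least rank.

Let $Z=\min\{\beta,\min_i(f_i+Y_i(0))\}$ on bad items and $Z=0$ on good items. Set
$$G=\mathbb EZ,\qquad B=\min(A,G).$$
The law of $Z$ is determined by $k$ independent single-filter variables.

**THEOREM 3.1 (NEAR-OPTIMALITY).** *For every instance with margin $\gamma$:*

- *(a) The strategy rank has risk at most $G+4w$. So either it or failing at once has risk at most $B+4w$.*
- *(b) $\rho^*\ge B-K\ln(2+B)$.*
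- *(c) If $A\ge K(1+G)^2$, then $\rho^*\ge G-K$.*

Parts (b) and (c) are proved in Section 4. Part (a) follows from the next lemma.

**LEMMA 3.2 (COST AND ERROR OF RANK).** *The strategy rank satisfies*
$$C\le\mathbb E[Z;Z<\beta]+3w,\qquad E_-\le1/\alpha,\qquad E_+\le\Pr[Z=\beta].$$
*This remains true if the $a_i$ and $f_i$ are increased, both in the strategy and in $Z$.*

PROOF. The error bounds follow from steps 1 and 2. If $A\le1$, nothing is asked, so assume $A>1$.

A filter is asked only when $a_i/\beta<o_i<\alpha$. Since $\mathbb E\sqrt{p_i(n)q_i(n)}\le(1-\gamma^2/2)^n$, Markov's inequality gives
$$\Pr[N_i>n]\le(1-\gamma^2/2)^n\big(\sqrt\alpha+\sqrt{\beta/a_i}\big).\tag{1}$$
So the cost is finite and Lemma 2.2 applies.

A filter with $W_i>0$ has smaller rank than when its walk was last nonpositive. It has therefore been asked without interruption since then. Hence no filter has $W_i>0$ at a Pass. At a Fail we have $x\ge T>0$, so exactly one filter $I$ does.

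Let $H$ be the largest value of $-x$ during the run. Ville's inequality gives $\mathbb EH\le1$. At a Fail, the filters other than $I$ have total evidence $\sum_{j\ne I}x_j\ge-H$, because they have not moved since $x_I$ was last nonpositive. Before the last answer we had $x<T$, and always $x_I\ge W_I+\ln(1-s_I)$. Consequently
$$b_IW_I\le f_I+wH+w.$$
Given the transcript, the probability that $V_I=0$ and the unread walk later becomes nonpositive is at most $e^{-W_I}$. This event contributes at most $w$ to $\mathbb E[b_IW_I;V_I=0]$. Let $\mathcal N$ be the event that the output is Fail, $V_I=0$, and the walk stays positive. Lemma 2.2 now gives
$$C\le\mathbb E\Big[\sum_iP_i+f_I\mathbf 1_{\mathcal N}\Big]+3w.$$

Continue the run without step 1. Call a violated filter the *culprit* if, from some time on, it is asked forever without interruption. There is at most one culprit. On $\mathcal N$ it is $I$. Any filter with $P_i>0$ is also the culprit, since it was asked at the last maximum of its rank.

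The culprit $i$ is asked when its rank equals $f_i+Y_i(0)$. That value is then below $\beta$ and at most every other rank, so it equals $Z$. Thus the bracket above is at most $Z\mathbf 1\{Z<\beta\}$.

Increasing $a_i$ and $f_i$ only increases the charges used in this argument. □

## 4. LOWER BOUNDS

A strategy could hope to beat rank in two ways. It could give up on items that have become expensive, or it could reject on pooled evidence. We bound both gains with one potential function.

### 4.1 The Potential

Define $Z^{\rm rem}$ like $Z$, with $Y_i(N_i)$ in place of $Y_i(0)$. Then
$$Z\le Z^{\rm rem}+\sum_iP_i.\tag{2}$$
Let $\Phi$ be the mean of $Z^{\rm rem}$ given the transcript, and put $U=e^x\Phi$. Both are functions of the vector of odds, defined for all positive odds, and both start at $G$. Put $X=\sum_ix_i^+$.

**LEMMA 4.1 (POTENTIAL).** *For any fixed offsets $f_i\ge0$:*

- *(i) $0\le\partial U/\partial o_i\le e^xp_i\,(f_i+a_i/o_i)$ almost everywhere. The factor $e^xp_i$ does not depend on $o_i$.*
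- *(ii) If $\theta\ge1$ and $o_i\le\theta o_i(0)$ for all $i$, then $U\le\theta e^XG$.*

PROOF. (i) Let $\zeta$ be the minimum of $\beta$ and the terms $f_j+Y_j(N_j)$ with $j\ne i$. As a function of $o_i$,
$$U=\text{const}+e^xp_i\,\mathbb E\min(\zeta o_i,\ f_io_i+a_iR_i),$$
where $R_i$ has its $\Pr_0$ law and is independent of $\zeta$. For fixed $\zeta\le f_i$, the expectation has derivative $\zeta$. For fixed $\zeta>f_i$, the derivative is
$$f_i+(\zeta-f_i)\Pr\nolimits_0[R_i>(\zeta-f_i)o_i/a_i]\le f_i+a_i/o_i.$$

(ii) By (i) we may assume $o_i\ge o_i(0)$ for all $i$. With $g_i(v)=o_i\Pr_0[f_i+a_iR_i/o_i>v]$, we have
$$U=S\int_0^\beta\Big(\prod_i(1+g_i)-1\Big)dv=S\int_0^\beta\sum_ig_i\prod_{j<i}(1+g_j)\,dv.$$
The initial values $g_i^0$ satisfy $g_i^0\le o_i(0)$ and $g_i\le g_i^0o_i/o_i(0)$. Hence $g_i\le\theta g_i^0$ and $1+g_i\le e^{x_i}(1+g_i^0)$. Compare the sums term by term. □

### 4.2 Giving Up

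Let $G_0$ be the value of $G$ when all $f_i$ are replaced by zero.

**LEMMA 4.2 (GIVING UP).** $\rho^*\ge\min(A,G_0)-K(1+T)$.

PROOF. Use zero offsets throughout this proof, and assume $A>1$, since otherwise the claim is trivial. Take a strategy of finite cost. At an extra risk of at most 2, we may give it a finite horizon and make it Fail as soon as $e^x\ge A$.

Let $Q$ be the law conditioned on a good item. The value $\ell_t$ of $e^x$ after $t$ answers is the density of the true transcript law with respect to $Q$, so it is a $Q$-martingale. Let $\Gamma$ be the sum of $c\,\ell_t$ over all questions, where $c$ is the price of the question asked at time $t$. Then $C=\mathbb E_Q\Gamma$. The conditional loss of a Pass is at least $\Phi$, so
$$\rho\ge\mathbb E_Q[\Gamma+\min(A,U)].\tag{3}$$

A question lowers $Z^{\rm rem}$ by at most the growth of one payment, whose conditional mean is at most $c$. Hence $\mathbb E_Q[\Delta U\mid\text{past}]\ge-c\ell_t$. Let $M$ be the $Q$-martingale part of $U$, started at zero. At termination $U\ge G_0+M-\Gamma$. Since $\mathbb E_QM=0$, inequality (3) gives
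$$\rho\ge\min(A,G_0)-\mathbb E_Q(M-\Gamma)^+.$$

Write $\Delta M=c\ell_t\xi$. By Lemma 4.1(i), $\xi_{\rm YES}\le0\le\xi_{\rm NO}\le1+wz_{\rm NO}$. We have $Q[\text{NO}]\le e^{-z_{\rm NO}}$ and $Q[\text{YES}]\ge\gamma$. As $\xi$ has mean zero, $|\xi_{\rm YES}|\le(1+w)/\gamma$. Thus $\mathbb E_Qe^{|\xi|/w}\le K$. Taylor's theorem gives a constant $\theta_0(\gamma)>0$ such that
$$\mathbb E_Q[e^{\theta(\xi-1)}\mid\text{past}]\le1\qquad\text{for }0\le\theta\le\theta_0.$$

Let epoch $j$ consist of the questions asked while the running maximum of $\ell$ lies in $[2^j,2^{j+1})$. It is reached with $Q$-probability at most $2^{-j}$. Let $\Delta_j$ be the change of $M-\Gamma$ during it. Given that the epoch is reached, $\exp(\theta_02^{-j-1}\Delta_j)$ has mean at most 1, so $\Delta_j^+$ has mean at most $2^{j+1}/\theta_0$. Each epoch therefore contributes at most $2/\theta_0$ to $\mathbb E_Q(M-\Gamma)^+$. There are at most $1+\log_2A$ epochs. □

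### 4.3 Pooling Weak Evidence

We now restore the offsets $f_i$. Fix a transcript, and let $\bar P_i$ be the conditional mean of $P_i$. Call filter $i$ *raised* if $o_i>o_i(0)$. For a raised filter put
$$y_i=a_i/o_i(0),\qquad t_i=p_i(o_i-o_i(0))=1-e^{-x_i}.$$
With probability at least $\gamma q_i$, we have $V_i=0$ and $Y_i(N_i)=a_i/o_i$. Since $Y_i(0)\ge y_i$,
$$\bar P_i\ge\gamma q_i(y_i-a_i/o_i)=\gamma y_it_i.\tag{4}$$

Put $\kappa=8w/\gamma$, and call a filter *mild* if $a_i/o_i\ge\kappa$. A mild raised filter has $o_i\le1$ and $y_i\ge\kappa$, so $x_i\le\min(1,2t_i)$. By (4), every mild filter satisfies
$$wx_i^+\le\bar P_i/4.\tag{5}$$

**LEMMA 4.3 (RESETTING).** *Put $X_1=0$, and $X_\theta=X$ for $\theta>1$. For every transcript and every $\theta\ge1$,*
$$\Phi\le wT+w\ln\theta+\frac{2w}{\gamma\theta}\sum_{i\text{ raised}}\bar P_i+\theta e^{X_\theta}Ge^{-x}.$$

PROOF. One at a time, lower each $o_i$ that exceeds $\theta o_i(0)$ to that value. Integrating Lemma 4.1(i), one such step gives
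$$\Phi_{\rm before}\le(1-t)\Phi_{\rm after}+t(f_i+y_i/\theta),\qquad t=p_i(o_i-\theta o_i(0))\le t_i.$$
The step multiplies $e^x$ by $1-t$. Since $\ln(1+v)\le\ln\theta+v/\theta$ and $b_i\le\min(w,wa_i)$,
$$f_i+y_i/\theta\le wT+w\ln\theta+2wy_i/\theta.\tag{6}$$
Iterate and apply (4). The remaining term is $e^{-x}$ times the value of $U$ at the lowered odds, and Lemma 4.1(ii) bounds that value. □

**LEMMA 4.4 (MILD TRANSCRIPTS).** *If every filter is mild, then*
$$\mathbb E[Z\mid\text{transcript}]+wX\le wT+K+\Big(1+\frac K{1+G}\Big)\sum_i\bar P_i+K(1+G)^2e^{-x}.$$

PROOF. Put $\mu=\ln(2+4w/\gamma)$ and $X^*=\mu+1+16w/\gamma$.

*Case $X\le X^*$.* Use (2) and Lemma 4.3 with $\theta=1+G$. Since $x\le X^*$, we have $w\ln\theta\le wGe^{X^*}e^{-x}$. The claim follows.

*Case $X>X^*$.* Sort the raised filters by increasing $y_i$. Let the *head* be the shortest prefix with $\sum x_i\ge\mu$, and let the *tail* be the other raised filters. The head has $\sum x_i\le\mu+1$, so the tail has $\sum t_i\ge8w/\gamma$. Let $y^*$ be the largest $y_i$ in the head, and put $\Pi=\sum_{\rm tail}\bar P_i$. By (4) and (5),
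$$2wy^*\le\Pi/4,\qquad wX\le w(\mu+1)+\Pi/4.\tag{7}$$

Read each head tape further until its odds are at most $o_i(0)$. Let $\mathcal E$ be the event that all these readings end. Ville's inequality, applied to each $p_i$, gives $\Pr[\mathcal E]\le e^{-\mu}$.

Outside $\mathcal E$, some head filter has $V_i=0$ and $Y_i(N_i)\le y_i$. Then (6) with $\theta=1$ gives
$$Z\le wT+2wy^*+\sum_{\rm head}P_i.$$

On $\mathcal E$, the extra reading changes no $Y_i(N_i)$, so it changes neither the payments nor $Z^{\rm rem}$. Afterwards only the tail is raised. By Lemma 4.3 with $\theta=1$, the new potential is at most $wT+(2w/\gamma)\Pi+Ge^{-x'}$, where $x'$ is the new value of $x$. Optional stopping gives $\mathbb E[e^{-x'};\mathcal E]\le e^{-x}$.

The tail is independent of $\mathcal E$. Applying (2) on $\mathcal E$, we obtain
$$\mathbb E[Z\mid\text{transcript}]\le wT+2wy^*+\sum_{i\notin\rm tail}\bar P_i+e^{-\mu}(1+2w/\gamma)\Pi+Ge^{-x}.$$
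The coefficient of $\Pi$ is $1/2$, so (7) completes the proof. □

### 4.4 Completing the Lower Bounds

PROOF OF THEOREM 3.1(c). By part (a), it suffices to consider strategies with $\rho\le G+4w$. Lemma 2.2 gives
$$\rho=\mathbb E\Big[\sum_i(P_i+b_id_i+b_ix_i)+Ae^{-x}\mathbf 1_{\rm Fail}+\beta\mathbf 1_{\rm Pass,\,bad}\Big].\tag{8}$$

*Step 1: group the filters by the price of confirmation.* Put $F_u=\{i:b_i\le u\}$. Then $\sum_ib_ix_i=\int_0^w(x-x(F_u))\,du$. The negative part of the integrand has mean at most $\mathbb Ee^{-(x-x(F_u))}=1$. Also $\frac12Ae^{-x}\ge w(T-x)^+-K$. Hence
$$\mathbb E\Big[\sum_ib_ix_i+\tfrac12Ae^{-x}\mathbf 1_{\rm Fail}\Big]\ge\mathbb E\Big[\mathbf 1_{\rm Fail}\int_0^w(T-x(F_u))^+du\Big]-K.\tag{9}$$

*Step 2: look for a single filter to blame.* In this step we condition on a transcript that ends in Fail. Read every tape further until its filter is mild, and mark the resulting values with primes. Call a filter *convicted* if its reading never ends. A convicted filter has $V_i=0$ and $Y_i(N_i)\le\kappa$. For the other filters, the reading changes no payment.

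Let $X'$ be the sum of $(x_i')^+$ over unconvicted filters. Let $J$ be a convicted filter with least $b_J$, and put $(b_*,f_*)=(b_J,f_J)$. If no filter is convicted, put $(b_*,f_*)=(w,wT)$.

When $u<b_*$, no member of $F_u$ is convicted. Optional stopping gives $\mathbb E[e^{x(F_u)-x'(F_u)};u<b_*]\le1$. Since $v\le e^v$ and $x'(F_u)\le X'$, it follows that
$$\int_0^w(T-x(F_u))^+du\ge\mathbb E[b_*T-wX']-w.\tag{10}$$

Next, $d_i\ge q_i(\ln(q_i/(1-s_i))-1)^+$ and $\Pr[J=i]\le q_i$. A filter can be convicted only if $o_i>a_i/\kappa$, and then $b_i\ln(1/q_i)\le b_i/o_i\le w\kappa$. Therefore
$$\sum_ib_id_i\ge\mathbb E[f_*-b_*T]-K.\tag{11}$$

*Step 3: compare with $Z$.* Combining (8)–(11) yields
$$\rho\ge\mathbb E\Big[\sum_iP_i+\beta\mathbf 1_{\rm Pass,\,bad}+\mathbf 1_{\rm Fail}\big(f_*-wX'+\tfrac12Ae^{-x}\big)\Big]-K.$$
Condition on everything that has been read. There are three cases.

- After a Pass, $Z\le\beta\mathbf 1_{\rm bad}$.
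- After a Fail with a conviction, $Z\le f_J+P_J+\kappa$. By (5), the expected payments of the unconvicted filters cover $wX'$.
- After a Fail without a conviction, every filter is mild and Lemma 4.4 applies.

Given the original transcript, $\mathbb E[e^{-x'};\text{no conviction}]\le e^{-x}$. Summing the cases,
$$\rho\ge G-K-\frac{K\,\mathbb E\sum_iP_i}{1+G}+\big(\tfrac12A-K(1+G)^2\big)\,\mathbb E[e^{-x};\text{Fail}].$$
The third term is bounded, because $\mathbb E\sum_iP_i\le\rho\le G+4w$. The last term is nonnegative once the constant in the hypothesis is large enough. □

PROOF OF THEOREM 3.1(b). If (c) applies, we are done. Otherwise $A\le K(1+B)^2$, so $1+T\le K\ln(2+B)$.

Since $1/o_i(0)\le Y_i(0)/c_i$, concavity of the logarithm gives
$$f_i\le wT+wc_i\ln(1+Y_i(0)/c_i)\le wT+w\ln(1+Y_i(0)).$$
Apply this to the filter with least $Y_i(0)$ and use Jensen's inequality. We get $G\le G_0+wT+w\ln(1+G_0)$. As $G_0\le G$, it follows that
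$$B\le\min(A,G_0)+wT+w\ln(1+B).$$
Lemma 4.2 finishes the proof. □

## 5. ALGORITHMS

In this section all prices are 1, the margin is fixed, and the input is rational.

**LEMMA 5.1 (CERTIFIED STRATEGY).** *In polynomial time we can find a strategy, together with upper bounds $\hat C,\hat E_-,\hat E_+$ on its metrics, such that*
$$\hat C+\alpha\hat E_-+\beta\hat E_+\le B+K\le\rho^*+K\ln(2+\rho^*).$$
*The strategy never asks more than $Kk\ln(k(2+\alpha+\beta))$ questions.*

PROOF. Apply Ville's inequality to the $\Pr_0$-supermartingale $e^{-W_i/2}$. The minimum of $W_i$ over positive times is attained by time $n$, except with probability $(1-\gamma^2/2)^{n-1}$. The truncated minimum takes $O(n^2)$ values, and a recursion on the grid of YES and NO counts computes its law. So we can compute $L_i$ and the law of $R_i$ with exponentially small error. By independence, the same holds for $Z$.

Round each $f_i$ up by at most 1, and each $a_i$ up by a factor of at most $1+1/(1+\beta)$. This raises $Z$ by at most 2. Make rank Fail when some filter reaches $K\ln(k(2+\alpha+\beta))$ questions. By (1), this adds at most $1/\alpha$ to $E_-$.

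Evaluate the bounds of Lemma 3.2, taking $\hat E_-=2/\alpha$. If their weighted sum exceeds $A$, fail at once instead. The last inequality of the lemma follows from Theorem 3.1(b). □

**THEOREM 5.2 (PRESCRIBED ERROR).** *For unit prices and fixed margin, we can find in polynomial time a strategy with $E_-+E_+\le\tau$ and*
$$C\le\mathrm{OPT}(\tau)+K\ln\big(2+k+\ln(1/\tau)\big).$$
*If $\tau\le(S/(Kk))^3$, then $C\le\mathrm{OPT}(\tau)+K$. The strategy is described by $O(k)$ numbers and never asks more than $Kk\ln(2k/\tau)$ questions.*

PROOF. If $\tau\ge S$, fail at once. Otherwise apply Lemma 5.1 with $\alpha=\beta=\lambda$, and put $\hat E=\hat E_-+\hat E_+$. At $\lambda=0$ we fail at once, with $\hat E=S$.

Repeating every question logarithmically often shows that $\rho^*\le Kk\ln(2+k\lambda)$. So $\hat E\le\tau$ at $\lambda=\lceil K(k/\tau)^2\rceil$. Bisection finds integers $\lambda_1$ and $\lambda_2=\lambda_1+1$ with $\hat E_1>\tau\ge\hat E_2$. Both strategies satisfy
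$$\hat C_j+\lambda_j\hat E_j\le\mathrm{OPT}(\tau)+\lambda_j\tau+\Delta,\qquad\Delta=K\ln(2+k+\ln(1/\tau)).$$
Mix them so that the average of the $\hat E_j$ is $\tau$. The average of $\lambda_j(\tau-\hat E_j)$ is at most $\lambda_2-\lambda_1=1$, which proves the first bound.

Since $\hat E_2<S$, we have $2/\lambda_2\le\hat E_2\le\tau$. If $\tau\le(S/(Kk))^3$, both multipliers are therefore at least $(Kk/S)^3$. As $B\le Kk\ln(2+k\lambda)$, we then have $A\ge K(1+B)^2$. Hence $B=G$, Theorem 3.1(c) applies, and we may take $\Delta=K$. □

The same guarantee thus holds under a cap on questions per item, as in [18], whenever the cap exceeds $Kk\ln(2k/\tau)$.

**THEOREM 5.3 (APPROXIMATION SCHEME).** *For unit prices, fixed margin and $\varepsilon\in(0,1)$, each of the following can be found in time $(2k)^{K\varepsilon^{-1}\ln(2/\varepsilon)}$ times a polynomial in the input length:*

- *(a) a strategy of risk at most $(1+\varepsilon)\rho^*$;*
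- *(b) a strategy of error at most $(1+\varepsilon)\tau$ and cost at most $(1+\varepsilon)\mathrm{OPT}(\tau)$.*

PROOF. (a) Enumerate the transcripts of length at most $D$. At length $D$, the posteriors define a new instance with the same margin. Assign to it the strategy and certified risk of Lemma 5.1. Optimize all earlier decisions by backward induction.

Compare the result with any strategy of risk $\rho$. At a transcript of length $D$ with optimal remaining risk $r$, we lose at most
$$K\ln(2+r)\le\varepsilon r/2+K\ln(2/\varepsilon).$$
The first terms total at most $\varepsilon\rho/2$ in expectation. The other strategy reaches length $D$ with probability at most $\rho/D$. So $D=\lceil K\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ suffices.

(b) Put $\tau_0=\min(S,1-S)$. If $(1+\varepsilon)\tau\ge\tau_0$, no question is needed. Otherwise $\mathrm{OPT}(\tau)\ge\tau_0-\tau>0$, since a strategy that asks nothing errs with probability at least $\tau_0$.

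Repeat the bisection and mixing of Theorem 5.2 with the strategies from (a), their certified errors, and the target $(1+\varepsilon)\tau$. Stop when $\lambda_2-\lambda_1\le\varepsilon(\tau_0-\tau)$. The cost is at most $(1+2\varepsilon)\mathrm{OPT}(\tau)$. Finally rescale $\varepsilon$. □

## 6. HARDNESS

The dependence on $\varepsilon$ in Theorem 5.3(a) cannot be made polynomial. The difficulty lies in choosing which NO answers deserve a second opinion. New notation in this section is local to it.

**THEOREM 6.1 (NO FULLY POLYNOMIAL SCHEME).** *Computing $\rho^*$ is strongly NP-hard, even with unit prices, margin $1/2$ and $\alpha=\beta$. Under the same restrictions, $\rho^*$ has no fully polynomial approximation scheme unless P = NP.*

PROOF. We use instances with $\alpha=\beta=\lambda$, $S\ge0.9$, $e_{i0}\le1/3$ and $e_{i1}=\varphi_i/(\lambda S)$. The *fees* $\varphi_i$ are at most $S$. Put $\delta_i=1/(1-e_{i0})$, $n_0=\lceil2\log_2\lambda\rceil$ and $m_0=kn_0$. The penalty $\lambda$ will be large and at least $m_0^2$.

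*Step 1: strategies reduce to schedules.* A *schedule* is a sequence of filters $i_1,\dots,i_m$. Let $\sigma_t$ be the probability that *ideal* workers, who have $e_{i1}=0$, answer YES to its first $t$ questions. Define
$$\mathrm{val}=\sum_{t=1}^m\Big[\sigma_{t-1}+\min\{\varphi_{i_t},\ \delta_{i_t}(\sigma_{t-1}-\sigma_t)\}\Big]+\lambda(\sigma_m-S).$$
We claim that
$$|\rho^*-\min\mathrm{val}|=O(m_0^2/\lambda).\tag{12}$$
Asking every filter $n_0$ times has value $O(m_0)$, so an optimal schedule has length $O(m_0)$.

For the upper bound, follow an optimal schedule and Pass if no NO occurs. At the first NO, Fail if the fee is the smaller term at that position. Otherwise ask that filter $n_0$ times, and then every other filter $n_0$ times. Fail at the next NO, and Pass if there is none.

A fee position loses at most $\varphi_i$ through false rejection. Checking a true NO costs at most $\delta_i+3^{-n_0}m_0$. A false first NO has probability $O(m_0/\lambda)$, two false NOs have probability $O(m_0^2/\lambda^2)$, and a bad item survives the check with probability at most $3^{-n_0}$. Together these prove the upper bound.

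For the lower bound, take a deterministic strategy of risk at most $\rho^*+1/\lambda=O(m_0)$. A good item follows its all-YES path for $t$ steps with probability at least $1-t/\lambda$. So this path has length $m=O(m_0)$ and ends in Pass. Take it as the schedule. The path itself contributes at least $(1-m/\lambda)\big(\sum_t\sigma_{t-1}+\lambda(\sigma_m-S)\big)$ to the risk.

Now consider the branch whose first NO is at position $t$, on filter $i$. Follow YES answers from there for up to $m_0$ questions.

- If the strategy fails on this path, false rejections on the branch cost at least $\varphi_i(1-(m+m_0)/\lambda)$.
- Otherwise, note that the branch is reached with $V_i=0$ with probability at least $(1-m/\lambda)(\sigma_{t-1}-\sigma_t)$. Given this, each question on the path returns NO with probability at most $1/\delta_i$. The strategy either asks $m_0$ questions on the path or passes at penalty $\lambda\ge\delta_i$. Its remaining risk is thus at least $\delta_i(1-3^{-m_0})$.

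Summing over the branches proves (12).

*Step 2: schedules reduce to subsets.* Call the $n$th question on filter $i$ a *job*. Let $\eta_{i,n}$ be the probability that ideal workers answer it NO after $n-1$ YES answers. Then
$$\eta_{i,1}=(1-s_i)/\delta_i,\qquad\eta_{i,n+1}=\frac{e_{i0}\,\eta_{i,n}}{1-\eta_{i,n}}\le\eta_{i,n}/2.$$
Our fees will satisfy $\varphi_i\ge\delta_i\eta_{i,1}/2$, so a fee is useful only for a first job.

Let $\mathcal A$ be the set of filters that pay their fee. Give job $(i,n)$ the *ratio* $1/\eta_{i,n}+\delta_i$, omitting $\delta_i$ when $n=1$ and $i\in\mathcal A$. Regard the jobs as independent coins with success probabilities $\eta_{i,n}$.

Apart from the fees and the term $-\lambda S$, the value of a schedule is the expected ratio of its first successful job, counting $\lambda$ if none succeeds. This is minimized by taking the jobs of ratio below $\lambda$ in increasing order, which respects the order of repetitions. Thus
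$$\min\mathrm{val}=\min_{\mathcal A}\Big[\int_0^\lambda\prod_{\text{jobs of ratio}\,\le v}(1-\eta_{i,n})\,dv+\sum_{i\in\mathcal A}\varphi_i\Big]-\lambda S.\tag{13}$$

*Step 3: subsets encode 3-Partition.* Given positive integers $M_1,\dots,M_{3n}$ with sum $nM$, it is strongly NP-complete to decide whether they split into $n$ triples of sum $M$ [5]. Take a sufficiently large, polynomially bounded integer $H\ge100n^2M$. For $j\le3n$ and $l\le n$ put
$$\omega_j=\frac1H+\frac{M_j}{H^3},\qquad u_j=\frac1{1-e^{-\omega_j}},\qquad v_l=H+1.7+\frac l{10n}.$$
Then $u_j\in(H+0.4,H+0.6)$. Distinct points among the $u_j$ and $v_l$ are at least $1/(2H)$ apart.

Create one filter $i=(j,l)$ for each pair, with $\eta_{i,1}=1/u_j$ and $\delta_i=v_l-u_j\in(1.1,1.4)$. These values determine $s_i$ and $e_{i0}$, and they give $S\ge0.9$ and $e_{i0}\le1/3$. The first job of this filter has ratio $u_j$ if $i\in\mathcal A$, and $v_l$ otherwise. All later jobs have ratio above $H+2$.

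So $\mathcal A$ affects the integrand of (13) only on $[H,H+2]$. There the integrand is $e^{-g-g_{\mathcal A}}$, where
$$g(v)=\sum_{j,l}\omega_j\mathbf 1\{v_l\le v\},\qquad g_{\mathcal A}(v)=\sum_{(j,l)\in\mathcal A}\omega_j\mathbf 1\{u_j\le v<v_l\}.$$
Define the target function
$$\psi(v)=\sum_j\omega_j\mathbf 1\{u_j\le v\}-\Big(\frac3H+\frac M{H^3}\Big)\sum_l\mathbf 1\{v_l\le v\}.$$
The function $\nu=e^{-g-\psi}$ takes values in $[0.9,1]$. Set $\varphi_{(j,l)}=\omega_j\int_{u_j}^{v_l}\nu$, which meets both conditions on the fees. With $\Delta=g_{\mathcal A}-\psi$, the bracket in (13) is a constant independent of $\mathcal A$ plus
$$\int_H^{H+2}\nu\,(e^{-\Delta}-1+\Delta)\,dv.\tag{14}$$

This integral is nonnegative, and it vanishes exactly when $\Delta$ has no jumps. Having no jumps at the $u_j$ means that $\mathcal A$ uses each integer with its given multiplicity. Having none at the $v_l$ then means that each $l$ receives three integers of sum $M$. So (14) can vanish exactly on yes-instances.

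On a no-instance, some jump is a nonzero multiple of $H^{-3}$. Then $|\Delta|\ge H^{-3}/2$ on an interval of length at least $1/(2H)$, and (14) is $\Omega(H^{-7})$.

Finally take $\lambda=H^{12}$, and round all $s_i,e_{i0},e_{i1}$ to multiples of $H^{-30}$. The rounding changes the fees and the integral over $[H,H+2]$ by $o(H^{-7})$ in total. The error in (12) is also $o(H^{-7})$. The rest of (13) involves $O(k\log\lambda)$ jobs and can be computed from the rounded data. Since $\rho^*=O(m_0)\le H^2$, approximating $\rho^*$ within a factor $1+H^{-10}$ decides the instance. □

## 7. RELATED WORK

Earlier work falls into four groups.

**Crowd filtering.** The model and the open question come from CrowdScreen [18]. Parameswaran et al. [17] relax its assumptions, and Groz et al. [6] make single-filter optimization more scalable using sequential probability ratio tests. Krivosheev et al. [13] develop and evaluate practical methods for screening with several predicates. We know of no earlier approximation scheme for an unbounded number of noisy filters.

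**Sequential design of experiments.** Chernoff [2] proved first-order asymptotic optimality for tests that choose their experiments. Keener [10] gave conditions for second-order efficiency on a fixed finite model. Theorem 3.1(c) is in that tradition, and what it adds is a constant that is uniform in $k$ and the priors. Naghshvar and Javidi [16] give bounds for explicitly listed hypotheses.

Cohen, Zhao and Swami [3] use index policies to locate anomalous components. Kartik, Nayyar and Mitra [9] study the closest decision problem, namely whether any anomaly exists. For a fixed horizon, identical components and at most one anomaly, they obtain bounds that match up to logarithmic terms. The constant $L_i$ is the $L$-number of Lorden [14].

**Noisy computation.** For identical symmetric noise and vanishing error, Zhu et al. [20] determine the worst-case query complexity of OR up to a factor $1+o(1)$. Gu, Li and Xu [7] give lower bounds for general Boolean functions. Our benchmark is the optimum of each instance, with different selectivities and error rates across filters.

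**Index rules.** Ordering exact tests by rank is classical [8, 15]. Our payment principle adapts the prevailing-charge argument of Weber [19] and its uses in [4, 11]. Representing costs through a running supremum is developed by Bank and El Karoui [1], and by Karoui and Karatzas for bandits [12]. These arguments do not by themselves handle a rejection decision that depends on the product of all posteriors. Section 4 bounds the gain from that dependence.

## 8. CONCLUSION

For independent filters and workers with a fixed margin, a conjunction can be planned almost optimally from single-filter quantities. With unit prices, a short lookahead brings the risk within any fixed factor of the optimum, while exact optimization is strongly NP-hard.

We have not optimized the dependence on the margin, and the constants in our proofs are large. It remains open whether a polynomial-time strategy achieves a constant additive gap for all penalties. Tight caps on questions, correlated filters, and a choice of worker classes within a filter are also not covered.
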